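\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{statement}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{^{\mathrm T}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\begin{document}

\title{THE ATTRACTING CYLINDER SYNTHESIS THEOREM.\\ A PROOF BY DIRECT SUBSTITUTION}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short self-contained proof is given of Peregudin's theorem on the general linear tracking problem with bounded disturbances. The hypotheses are the original ones: a matching condition and two strict matrix inequalities in mutually inverse positive definite matrices. A controller is written down in closed form and checked by substitution. The elimination lemma, on which the original proof depends, is replaced by one matrix identity, obtained by expanding a product.
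\end{abstract}

\noindent\textit{Keywords:} tracking, attracting cylinder, elimination lemma, parallel sum.

\section{Introduction}

Invariant ellipsoids were used to stabilize linear plants under bounded disturbances by state feedback in \cite{NPT} and by output feedback in \cite{PT}; an optimal output-feedback design based on Riccati equations was given later in \cite{PF}. In tracking and observation the state may grow without bound while the error stays small. For this reason Peregudin \cite{P} passed from ellipsoids to cylinders. His main result \cite[Theorem~2]{P} guarantees a controller of prescribed order with an attracting cylinder, provided that a matching condition and two coupled matrix inequalities hold.

The proof in \cite{P} combines an analysis theorem with three quoted lemmas. Two of them concern pseudoinverses. The real difficulty lies in the third, the elimination (or projection) lemma, which supplies a solution $Y$ of
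\begin{equation}\label{lmi}
\Psi+UYV+(UYV)\T\prec0 .
\end{equation}
Gahinet and Apkarian \cite{GA} prove this lemma by choosing a basis adapted to $\ker U\T$, $\ker V$ and their intersection, and then taking Schur complements in a $3\times3$ block matrix; for the non-strict case see \cite{MH}. The approach closest to the present one is that of Iwasaki and Skelton \cite{IS,SIG}. They reduce to matrices of full rank, complete a square in $Y$, and derive the definiteness of the remainder from the condition on $\ker V$. Their argument describes all solutions of \eqref{lmi}, whereas the tracking theorem requires only that one exist.

The aim of this note is to prove \cite[Theorem~2]{P} in full without these tools. Its two matrix inequalities say that two particular matrices are positive definite. Inverting the \emph{sum} of these matrices gives a solution of \eqref{lmi} at once, with no adapted basis, rank reduction, Schur complement or choice of a large parameter. We have not seen this formula and the accompanying identity in the literature. The rest of the proof follows the ideas of \cite{P}, cut down to a substitution and a Lyapunov estimate.

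Notation: matrices are real, $\mathbb S^n$ is the set of symmetric $n\times n$ matrices, $\range Z$ is the column space of $Z$, and $Z^+$ is the Moore--Penrose pseudoinverse. Recall that $ZZ^+Z=Z$, that $Z^+Z$ is an orthogonal projector, and that $\range Z^+=\range Z\T$.

\section{Motivating example}

The scalar form of \eqref{lmi} is $\psi+2uyv<0$. Suppose that
\[
s_1=\mu_1u^2-\psi>0,\qquad s_2=\mu_2v^2-\psi>0 .
\]
Division by $u$ or $v$ would not carry over to matrices, but division by $s_1+s_2$ would. It gives
\[
u\cdot\frac{\mu_1\mu_2uv}{s_1+s_2}\cdot v
=\frac{(s_1+\psi)(s_2+\psi)}{s_1+s_2}
=\psi+\frac{s_1s_2}{s_1+s_2}+\frac{\psi^2}{s_1+s_2}>\psi .
\]
Hence $y=-\frac12\mu_1\mu_2uv/(s_1+s_2)$ is a solution. After symmetrization the same calculation is valid for matrices.

\section{Algebraic basis of the proof}

\begin{statement}\label{prop}
Let $\Psi\in\mathbb S^d$, $U\in\mathbb R^{d\times p}$, $V\in\mathbb R^{q\times d}$ and $\mu_1,\mu_2\in\mathbb R$ satisfy
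\begin{equation}\label{slack}
S_1=\mu_1UU\T-\Psi\succ0,\qquad S_2=\mu_2V\T V-\Psi\succ0 .
\end{equation}
Put
\begin{equation}\label{Ystar}
W=(S_1+S_2)^{-1},\qquad Y_*=-\tfrac12\,\mu_1\mu_2\,U\T WV\T .
\end{equation}
Then
\begin{equation}\label{identity}
\Psi+UY_*V+(UY_*V)\T=-\big(S_1^{-1}+S_2^{-1}\big)^{-1}-\Psi W\Psi\prec0 .
\end{equation}
\end{statement}

See the Appendix for the proof. Nothing is assumed about the ranks of $U,V$ or the signs of $\mu_1,\mu_2$.

\begin{remark}
The matrix $(S_1^{-1}+S_2^{-1})^{-1}$ is the parallel sum of Anderson and Duffin \cite{AD}. The matrix $Y_*$ is related to \cite{IS,SIG} as follows. Let $\rho=\mu_1/2$, and suppose for this remark only that $\mu_2>0$ and $\rho UU\T-\Psi\succ0$. With $\Phi=(\rho UU\T-\Psi)^{-1}$ one has $(S_1+S_2)\Phi V\T=V\T(2I+\mu_2V\Phi V\T)$, so that
\[
Y_*=-\rho\,U\T\Phi V\T\big(V\Phi V\T+2\mu_2^{-1}I\big)^{-1}.
\]
If $V$ has full row rank, the limit as $\mu_2\to\infty$ is the central solution of Iwasaki and Skelton. Keeping both multipliers finite lets the two hypotheses \eqref{slack} enter symmetrically, and the check becomes an expansion of brackets.
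\end{remark}

\section{Synthesis. The general linear tracking problem}

\subsection{Problem statement}

The setting is that of \cite[Section~5]{P}. The plant, the reference model and the controller are
\begin{equation}\label{system}
\begin{aligned}
\dot x&=A_1x+B_1u+C_1w, &\qquad y&=D_1x+F_1w,\\
\dot x_r&=A_2x_r+C_2h, & g&=D_2x_r,\\
\dot x_c&=A_3x_c+B_3y+C_3g, & u&=D_3x_c+E_3y+F_3g .
\end{aligned}
\end{equation}
As in the original theorem, there is no direct feedthrough from $u$ to $y$. The order of the controller is fixed in advance and may be zero. Stack $x,x_r,x_c$ into a column $s\in\mathbb R^n$ and $w,h$ into a column $f$, and set
\begin{gather*}
A=\begin{bmatrix}A_1&0&0\\0&A_2&0\\0&0&0\end{bmatrix},\quad
B=\begin{bmatrix}0&B_1\\0&0\\I&0\end{bmatrix},\quad
C=\begin{bmatrix}C_1&0\\0&C_2\\0&0\end{bmatrix},\\
D=\begin{bmatrix}0&0&I\\D_1&0&0\\0&D_2&0\end{bmatrix},\quad
F=\begin{bmatrix}0&0\\F_1&0\\0&0\end{bmatrix},\quad
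X=\begin{bmatrix}A_3&B_3&C_3\\D_3&E_3&F_3\end{bmatrix}.
\end{gather*}
The closed loop and the target variable $z$ are then
\begin{equation}\label{closed}
\dot s=(A+BXD)s+(C+BXF)f,\qquad z=Ks,
\end{equation}
where $K\in\mathbb R^{k\times n}$ is a given matrix of rank $k$. The choices $z=x$, $z=x-x_r$ and $z=x-x_c$ give stabilization, tracking and observation. A matrix $G\succ0$ is also given, and the admissible inputs are the Lebesgue measurable functions $f$ with
\begin{equation}\label{bound}
f\T(t)Gf(t)\le1,\qquad t\ge0 .
\end{equation}

\begin{definition}[\cite{P}]\label{def}
Let $R\in\mathbb S^n$, $R\succeq0$, $\rank R=k$. The set $\{s\mid s\T Rs\le1\}$ is an \emph{attracting $(k,n)$-cylinder} of \eqref{closed}, \eqref{bound} if no trajectory leaves it and every trajectory satisfies $\limsup_{t\to\infty}s\T(t)Rs(t)\le1$.
\end{definition}

The task is to choose $X$ so that such a cylinder exists with $R=K\T PK$, $P\succ0$.

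\subsection{Main result}

Write $J=I-K^+K$ and $L=(DJ)^+$. Since $(D(K^+K-I))^+=-L$, the matrices of \cite[formula~(14)]{P} are
\begin{equation}\label{H}
\begin{gathered}
H_1=KAK^+-H_3H_3^+KALDK^+,\qquad H_2=KC-H_3H_3^+KALF,\\
H_3=KB,\qquad H_4=(I-DL)DK^+,\qquad H_5=(I-DL)F .
\end{gathered}
\end{equation}
For $P\in\mathbb S^k$ and $\alpha>0$ let
\begin{equation}\label{data}
\Psi=\begin{bmatrix}PH_1+H_1\T P+\alpha P&PH_2\\H_2\T P&-\alpha G\end{bmatrix},\qquad
U=\begin{bmatrix}PH_3\\0\end{bmatrix},\qquad
V=\begin{bmatrix}H_4&H_5\end{bmatrix}.
\end{equation}
With these data, \eqref{lmi} is inequality (18) of \cite{P}. The following is \cite[Theorem~2]{P}, supplemented by an explicit solution of that inequality.

\begin{theorem}\label{main}
For the system \eqref{closed}, \eqref{bound} with $\rank K=k$, assume the matching condition
\begin{equation}\label{match}
H_3H_3^+KALDJ=KAJ .
\end{equation}
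Let $P,Q\succ0$, $\alpha>0$ and $\mu_1,\mu_2\in\mathbb R$ satisfy $PQ=I$ and
\begin{equation}\label{PQ}
\begin{bmatrix}H_1Q+QH_1\T+\alpha Q&H_2\\H_2\T&-\alpha G\end{bmatrix}
\prec\mu_1\begin{bmatrix}H_3H_3\T&0\\0&0\end{bmatrix},
\qquad \Psi\prec\mu_2V\T V .
\end{equation}
Then inequality \eqref{lmi} with the data \eqref{data} is solvable, one solution being
\begin{equation}\label{Yexplicit}
Y_*=-\tfrac12\,\mu_1\mu_2\,U\T\big(\mu_1UU\T+\mu_2V\T V-2\Psi\big)^{-1}V\T .
\end{equation}
For every solution $Y$ of \eqref{lmi}, the controller
\begin{equation}\label{X}
X=-H_3^+KAL+Y-H_3^+H_3YDL
\end{equation}
makes $\{s\in\mathbb R^n\mid s\T K\T PKs\le1\}$ an attracting $(k,n)$-cylinder of the closed loop.
\end{theorem}

The Appendix contains the proof. Formulas \eqref{match}, \eqref{PQ} and \eqref{X} are (15), (16) and (17) of \cite{P}. There, \eqref{X} is derived from the general solution of a linear matrix equation, which goes back to Penrose \cite{Pen}. That result is not needed here, since it is enough to substitute \eqref{X} into \eqref{closed}.

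\subsection{Computational aspects}

The design procedure of \cite{P} has two numerical stages: a search for $P,Q,\mu_1,\mu_2$ by the cone complementarity algorithm \cite{EOA}, and the solution of \eqref{lmi}. Formula \eqref{Yexplicit} replaces the second stage by one linear system with a positive definite matrix. The first stage is unchanged and remains nonconvex. If it gives $PQ=I$ only approximately, then \eqref{slack} should be checked for the computed $P$ before the formula is used.

\section{Example}

Take the observation problem of \cite[Section~2]{P} with unit coefficients: $\dot x=x+w$, $y=x$, $G=1$ and $z=x-x_c$, with no control input and no reference model. Then $X=\begin{bmatrix}A_3&B_3\end{bmatrix}$, $K=\begin{bmatrix}1&-1\end{bmatrix}$, $F=0$ and
\[
A=\begin{bmatrix}1&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
C=\begin{bmatrix}1\\0\end{bmatrix},\quad
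D=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
J=DJ=L=\frac12\begin{bmatrix}1&1\\1&1\end{bmatrix}.
\]
Condition \eqref{match} holds, and $H_1=\frac12$, $H_2=1$, $H_3=-1$. For $P=Q=\alpha=1$, $\mu_1=4$ and $\mu_2=8$,
\[
\Psi=\begin{bmatrix}2&1\\1&-1\end{bmatrix},\quad
U=\begin{bmatrix}-1\\0\end{bmatrix},\quad
V=\frac12\begin{bmatrix}-1&0\\1&0\end{bmatrix},\quad
S_1=S_2=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}\succ0 .
\]
Formulas \eqref{Yexplicit} and \eqref{X} give $Y_*=\begin{bmatrix}-4&4\end{bmatrix}$ and $X=\begin{bmatrix}-\frac72&\frac92\end{bmatrix}$, and identity \eqref{identity} reads
\[
\begin{bmatrix}-6&1\\1&-1\end{bmatrix}
=-\frac12\begin{bmatrix}2&-1\\-1&1\end{bmatrix}-\frac12\begin{bmatrix}10&-1\\-1&1\end{bmatrix}.
\]
The observer is $\dot x_c=x_c+\frac92(y-x_c)$. Its error obeys $\dot z=-\frac72z+w$, so the strip $|x-x_c|\le1$ is indeed invariant and attracting.

Here $V$ does not have full row rank. The same happens whenever $DJ\ne0$, because the factor $I-DL$ in \eqref{H} annihilates $DJ$ (see the Appendix). The absence of rank assumptions in Proposition~\ref{prop} therefore matters even in this simplest case.

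\section{Conclusion}

Under its original hypotheses, the attracting cylinder synthesis theorem follows from identity \eqref{identity}, one substitution and a scalar differential inequality. The argument also gives a controller in closed form once a feasible $P,\alpha,\mu_1,\mu_2$ is known.

\section*{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop}]
By \eqref{slack} and \eqref{Ystar},
\[
-2UY_*V=(S_1+\Psi)W(S_2+\Psi)=S_1WS_2+\Psi W\Psi+S_1W\Psi+\Psi WS_2 .
\]
The first term on the right is the inverse of $S_2^{-1}(S_1+S_2)S_1^{-1}=S_1^{-1}+S_2^{-1}$, so it is symmetric and positive definite. The second is symmetric and positive semidefinite, since $W\succ0$. The last two, together with their transposes, add up to
\[
(S_1+S_2)W\Psi+\Psi W(S_1+S_2)=2\Psi .
\]
Adding the expansion to its transpose and dividing by $-2$ now gives \eqref{identity}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
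\emph{Solvability.} Multiply the first inequality in \eqref{PQ} on both sides by $\operatorname{diag}(P,I)$. Since $PQ=I$, it becomes $\Psi\prec\mu_1UU\T$. Together with the second inequality this is \eqref{slack}, so $Y_*$ solves \eqref{lmi} by Proposition~\ref{prop}.

\emph{Substitution.} Let $Y$ be any solution of \eqref{lmi}, and define $X$ by \eqref{X}. As $H_3H_3^+H_3=H_3$,
\[
KBX=-H_3H_3^+KAL+H_3Y(I-DL).
\]
Insert this and $s=K^+z+Js$ into $\dot z=(KA+KBXD)s+(KC+KBXF)f$. By \eqref{H},
\[
\dot z=(H_1+H_3YH_4)z+(H_2+H_3YH_5)f+\Delta s,
\]
where
\[
\Delta=\big(KAJ-H_3H_3^+KALDJ\big)+H_3Y\big(DJ-DLDJ\big).
\]
The first bracket in $\Delta$ is zero by \eqref{match}. For the second, $J$ is an orthogonal projector and $\range L=\range(JD\T)$, so $JL=L$ and $DLDJ=(DJ)L(DJ)=DJ$. Thus $\Delta=0$.

\emph{Estimate.} Put $v=z\T Pz=s\T K\T PKs$. Along any trajectory $v$ is locally absolutely continuous, and by the equation for $\dot z$ and \eqref{data}, for almost all $t$,
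\[
\dot v+\alpha v-\alpha f\T Gf
=\begin{bmatrix}z\\f\end{bmatrix}\T\big(\Psi+UYV+(UYV)\T\big)\begin{bmatrix}z\\f\end{bmatrix}\le0 .
\]
By \eqref{bound}, the function $e^{\alpha t}(v(t)-1)$ is therefore nonincreasing:
\[
v(t)-1\le e^{-\alpha(t-t_0)}\big(v(t_0)-1\big),\qquad t\ge t_0\ge0 .
\]
Hence $v(t_0)\le1$ implies $v(t)\le1$ for all $t\ge t_0$, and $\limsup_{t\to\infty}v(t)\le1$ on every trajectory. Finally, $K\T PK\succeq0$ has rank $k$, because $P\succ0$ and $\rank K=k$. All requirements of Definition~\ref{def} are met.
\end{proof}

\begin{thebibliography}{99}

\bibitem{NPT}
\textit{Nazin S.A., Polyak B.T., Topunov M.V.} Rejection of bounded exogenous disturbances by the method of invariant ellipsoids // Autom. Remote Control. 2007. V.~68. No.~3. P.~467--486.

\bibitem{PT}
\textit{Polyak B.T., Topunov M.V.} Suppression of bounded exogenous disturbances: Output feedback // Autom. Remote Control. 2008. V.~69. No.~5. P.~801--818.

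\bibitem{PF}
\textit{Peregudin A., Furtat I.} New dualities in linear systems and optimal output control under bounded disturbances // arXiv:2302.09413. 2023.

\bibitem{P}
\textit{Peregudin A.A.} Attracting cylinder method: Solution of the general linear tracking problem // Autom. Remote Control. 2021. V.~82. No.~2. P.~216--231. Statement and formula numbers refer to arXiv:2004.03923.

\bibitem{GA}
\textit{Gahinet P., Apkarian P.} A linear matrix inequality approach to $H_\infty$ control // Int. J. Robust Nonlinear Control. 1994. V.~4. No.~4. P.~421--448.

\bibitem{MH}
\textit{Meijer T.J., Holicki T., van den Eijnden S.J.A.M., Scherer C.W., Heemels W.P.M.H.} The non-strict projection lemma // IEEE Trans. Automat. Control. 2024. V.~69.

\bibitem{IS}
\textit{Iwasaki T., Skelton R.E.} All controllers for the general $H_\infty$ control problem: LMI existence conditions and state space formulas // Automatica. 1994. V.~30. No.~8. P.~1307--1317.

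\bibitem{SIG}
\textit{Skelton R.E., Iwasaki T., Grigoriadis K.M.} A Unified Algebraic Approach to Linear Control Design. London: Taylor \& Francis, 1998.

\bibitem{AD}
\textit{Anderson W.N., Duffin R.J.} Series and parallel addition of matrices // J. Math. Anal. Appl. 1969. V.~26. No.~3. P.~576--594.

\bibitem{Pen}
\textit{Penrose R.} A generalized inverse for matrices // Proc. Cambridge Philos. Soc. 1955. V.~51. No.~3. P.~406--413.

\bibitem{EOA}
\textit{El Ghaoui L., Oustry F., AitRami M.} A cone complementarity linearization algorithm for static output-feedback and related problems // IEEE Trans. Automat. Control. 1997. V.~42. No.~8. P.~1171--1176.

\end{thebibliography}

\end{document}
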